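# Kernel Regression as a Classifier: Sharp Lower Bounds for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong lower bounds that hold for every kernel concern the square or hinge loss. They do not control misclassification, and extending their proofs to the 0-1 loss would require new circuit lower bounds. We avoid this obstacle for every estimator that is affine in the labels, including kernel ridge regression with an arbitrary kernel. Suppose two random targets have mean squared correlation $1/N$, so that regression needs order $N$ samples. We show that with $n$ samples the classification error is at least $1/2-O(\sqrt{\log n/\log N})$, and that vanishing error requires $n\ge N^{1/2-o(1)}$. Both bounds are attained. For orthogonal targets with label noise, the threshold rises to $N^{1-o(1)}$. In particular, kernel ridge regression needs exponentially many samples to classify parities with accuracy 51%, whatever the kernel.

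## 1 Introduction

The standard argument against kernel methods counts dimensions. A kernel predictor trained on $n$ points lies in an $n$-dimensional space that is fixed before the labels are seen. Such a space cannot approximate many more than $n$ orthogonal functions in mean square. This argument underlies many separations between kernels and neural networks.

The targets in these separations are often binary, however, and a classifier keeps only the sign of its regression estimate. An estimate with useless square loss can have the right sign almost everywhere. Do kernel methods then really fail to *classify* these targets? Kamath et al. (2020) raised this problem. They proved a 0-1 bound that is linear in the input dimension, and showed that a strong bound by their dimension-based method would resolve a long-standing question about threshold circuits. To our knowledge, no superpolynomial bound at constant error was known for an explicit class and arbitrary kernels, even for kernel ridge regression.

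In this paper, we settle the question for kernel methods trained with the square loss, and more generally for estimators that are affine in the labels. Write $1/N$ for the mean squared correlation of two random targets. For an orthogonal class, $N$ is the number of targets.

| Goal | Samples required | Lower bound | Attained in |
|---|---|---|---|
| Error $1/2-\gamma$ | $N^{\Omega(\gamma^2)}$ | Theorem 1 | Proposition 1 |
| Vanishing error | $N^{1/2-o(1)}$ | Theorem 2 | Proposition 2 |
| Vanishing error, orthogonal targets, noisy labels | $N^{1-o(1)}$ | Theorem 3 | Remark after Theorem 3 |

Our analysis holds the inputs fixed and lets the target vary. The classifier is then a halfspace in the training labels, and those labels are nearly independent in small groups. This property comes from the random sample, and it is lost when the estimator is treated as an arbitrary subspace. Training with the hinge or logistic loss is not affine in the labels, and our results do not cover it.

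### 1.1 Outline

Section 2 shows why square-loss bounds do not transfer and proves the three lower bounds. Section 3 gives matching estimators and examines exactly orthogonal targets. Section 4 applies the bounds to parities, decision trees and DNF formulas.

### 1.2 Related Work

Square- and hinge-loss bounds for arbitrary kernels appear in Warmuth and Vishwanathan (2005), Daniely and Malach (2020), Kamath et al. (2020) and Hsu (2025). Linear estimators are a standard model of kernel methods in regression (Donoho and Johnstone, 1998; Hayakawa and Suzuki, 2020). Muthukumar et al. (2021) show that least squares can classify well while failing at regression.

For the 0-1 loss, Forster (2002) and Sherstov (2008) show that representing $N$ nearly orthogonal targets *without any error* takes dimension $\Omega(\sqrt N)$. This fails once a small constant error is allowed, because all $2^d$ parities can then be represented in dimension $2^{o(d)}$ (Alman and Williams, 2017). Approximate forms of sign-rank are studied further by Bindua et al. (2026). Other classification bounds concern particular kernels or invariant algorithms (Ng, 2004; Khardon and Servedio, 2005), including the $\Omega(d^2)$ bound of Wei et al. (2019) for the neural tangent kernel.

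Two of our tools have close predecessors. Lemma 1 is the theorem of Diakonikolas et al. (2010) that bounded independence fools halfspaces, in polynomial form and without its logarithmic factors. Lemma 3 is a relative of Bourgain's (1989) theorem on random subsets of orthogonal systems, under a weaker correlation hypothesis. We prove both.

## 2 Bounding Classification Error from Below

### 2.1 Setting

A test input $x_0$ and training inputs $x_1,\dots,x_n$, with $n\ge1$, are drawn independently from a distribution $P$. A target $h$ with values in $\{\pm1\}$ is drawn independently from a prior $\pi$ on a finite class. Write $Y_i=h(x_i)$.

**Definition 1.** A *linear estimator* predicts
$$f=s_0+\sum_{i=1}^n s_iY_i ,$$
where the weights are arbitrary measurable functions of $(x_0,\dots,x_n)$. Its error is $\mathrm{err}=\mathbb P(\operatorname{sign}f\ne Y_0)$, with $\operatorname{sign}0=1$.

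Examples include kernel ridge regression, kernel interpolation, nearest-neighbor voting, and square-loss gradient descent on fixed features with a fixed schedule. The kernel may depend on $P$, on $\pi$ and on the unlabeled inputs. Randomized estimators are covered by conditioning. If all weights vanish we set $s_0=1$, which leaves the prediction unchanged.

**Definition 2.** Let $\rho(h,h')=\mathbb E_{x\sim P}[h(x)h'(x)]$. The *effective size* $N$ is given by $1/N=\mathbb E\,\rho(h,h')^2$, with $h,h'$ drawn independently from $\pi$.

The quantity $1/N$ is the cross-predictability of Abbe and Sandon (2020). If $\pi$ is uniform on $M$ targets with pairwise $|\rho|\le1/M$, then $N\ge M/2$. Our bounds therefore also hold in terms of the statistical query dimension. We assume $N>1$.

We write $\mathbb E_h$, $\mathbb P_h$ and $\|\cdot\|_p$ for averages, probabilities and norms over the target, with the inputs fixed. An unsubscripted norm is Euclidean or spectral. For $T\subseteq\{0,\dots,n\}$, put $b_T=\mathbb E_h\prod_{i\in T}Y_i$. Expanding the square and using independence of the inputs gives
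$$\mathbb E\,b_T^2=\mathbb E\,\rho(h,h')^{|T|}. \tag{1}$$

Our running example is the class of parities $\chi_w(x)=(-1)^{w\cdot x}$ on $\mathbb F_2^d$, with $w$ uniform. For uniform inputs it has $N=2^d$.

### 2.2 Why square-loss bounds do not transfer

Given the training inputs, a linear estimate, viewed as a function of $x_0$, lies in a fixed space of dimension at most $n+1$. Let $\Pi$ be the projection onto its square-integrable part. The operator $\mathbb E[h\otimes h]$ has Hilbert–Schmidt norm $N^{-1/2}$, so $\mathbb E_h\|\Pi h\|_{L^2(P)}^2\le\sqrt{(n+1)/N}$. This gives the familiar bound
$$\mathbb E(f-Y_0)^2\ge1-\sqrt{(n+1)/N}. \tag{2}$$

Now take parities, and suppose that $x_0,\dots,x_n$ happen to list a coset of a subspace $V$. Then
$$f=-\sum_{i=1}^nY_i=Y_0\bigl(1-(n+1)\mathbf 1\{w\perp V\}\bigr).$$
This estimate is exactly uncorrelated with $Y_0$, yet its sign is wrong with probability only $1/(n+1)$. A classification bound must rule out such cancellations for all weights at once.

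### 2.3 Improving on a random guess

We first bound the sign function by a smooth function, and then use the freedom to rescale the weights to make that bound small. Vijaykumar and Lazar Reich (2022) use the same freedom to tighten upper bounds on classification risk. The proof also uses Taylor expansion of a band-limited function, as in Kane et al. (2010), and a Fourier argument in the style of Halász (1977).

**Lemma 1.** *Let $g(y)=\operatorname{sign}(s_0+\sum_is_iy_i)$ on $\{\pm1\}^n$, and let $k\ge1$ be an integer. There are polynomials $p,q$ of degree at most $3k$ such that $|g-p|\le q$ everywhere and $\mathbb E\,q(y)\le7/\sqrt k$ for uniform $y$.*

*Proof.* Order the weights so that $|s_1|\ge\dots\ge|s_n|$. If no nonzero weight has index above $k$, take $p=g$ and $q=0$. Otherwise, rescale all the weights so that
$$\sigma^2:=\sum_{i>k}s_i^2=k/110 .$$
This does not change $g$. Put $U=s_0+\sum_{i\le k}s_iy_i$ and $Z=\sum_{i>k}s_iy_i$.

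Let
$$K(t)=\Bigl(\frac{\sin\pi t}{\pi t}\Bigr)^2=\int_{-1}^1(1-|\xi|)e^{2\pi i\xi t}\,d\xi .$$
Vaaler (1985, Lemma 5) gives an odd entire function $H$ of exponential type $2\pi$, real on the real line, with $|H|\le1$ and $|\operatorname{sign}-H|\le K$ there. By Bernstein's inequality, the $j$th derivatives of $H$ and $K$ are bounded by $(2\pi)^j$.

Define
$$p=\sum_{j<2k}\frac{H^{(j)}(U)Z^j}{j!},\qquad r=\frac{(2\pi Z)^{2k}}{(2k)!},\qquad q=\sum_{j<2k}\frac{K^{(j)}(U)Z^j}{j!}+2r .$$
A function of $U$ depends on $k$ coordinates, so $p$ and $q$ have degree at most $3k$. Taylor's theorem gives
$$|g-p|\le K(U+Z)+r\le q\le K(U+Z)+3r .$$
The even moments of $Z$ are at most those of a Gaussian with variance $\sigma^2$. Hence
$$\mathbb Er\le\frac{(2\pi^2\sigma^2)^k}{k!}\le\Bigl(\frac{2\pi^2e}{110}\Bigr)^k\le2^{-k}.$$

It remains to bound
$$\mathbb EK(U+Z)\le\int_{-1}^1\prod_{i=1}^n|\cos(2\pi\xi s_i)|\,d\xi .$$
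We use $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$. If $|s_k|<1/8$, we keep the factors with $i>k$, and the integral is at most $1/(\sigma\sqrt{2\pi})\le5/\sqrt k$. If $|s_k|\ge1/8$, we keep those with $i\le k$. For each of these, periodicity gives
$$\int_{-1}^1|\cos(2\pi\xi s_i)|^k\,d\xi\le\frac{4|s_i|+1}{2\pi|s_i|}\sqrt{\frac{2\pi}k}\le\frac5{\sqrt k},$$
and Hölder's inequality gives the same bound for the product. In both cases $\mathbb Eq\le5/\sqrt k+3\cdot2^{-k}\le7/\sqrt k$. ∎

By (1), low-degree polynomials of the labels have nearly the same means as they would for independent signs. This yields our first main result.

**Theorem 1.** *For every input distribution, prior and linear estimator,*
$$\mathrm{err}\ge\frac12-30\sqrt{\frac{\log(n+1)}{\log N}} .$$

*Proof.* Let $k=\lfloor\log N/(32\log(n+1))\rfloor$. The claim is trivial if $k=0$.

Otherwise fix the inputs, and apply Lemma 1 to the resulting weights. The Fourier coefficients of $q$ are bounded in absolute value by $\mathbb Eq\le7$, and those of $p$ by $1+\mathbb Eq\le8$. Expanding both polynomials gives
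$$\mathbb E_h[Y_0\operatorname{sign}f]\le\mathbb E_h[Y_0\,p]+\mathbb E_h[q]\le\frac7{\sqrt k}+8\sum_{1\le|T|\le3k+1}|b_T| .$$

The right side does not involve the weights. The sum has at most $(n+1)^{4k}\le N^{1/8}$ terms. By (1), each satisfies $\mathbb E|b_T|\le(\mathbb E|\rho|)^{1/2}\le N^{-1/4}$. Since $N^{-1/8}\le16^{-k}$, averaging over the inputs gives
$$1-2\,\mathrm{err}\le\frac7{\sqrt k}+8\cdot16^{-k}\le\frac{7.5}{\sqrt k}.$$
Finally, $k\ge\log N/(64\log(n+1))$. ∎

*Remark.* Conditioning the prior on a set of mass at least $N^{-1/4}$ leaves effective size at least $\sqrt N$. So, with 60 in place of 30, the bound holds for the expected error of each target outside a set of mass $N^{-1/4}$. By a union bound, it still holds for most targets when the kernel and ridge are chosen from $o(N^{1/4})$ candidates with knowledge of the target, before the sample is drawn.

### 2.4 Reaching small error

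Theorem 1 becomes uninformative once $n$ exceeds a small power of $N$. For larger samples we use two quantities that do not depend on the scale of $f$:
$$\cos\theta=\frac{\mathbb E_h[Y_0f]}{\|f\|_2},\qquad\tau=\frac{\|f\|_1}{\|f\|_2}.$$
In the example of Section 2.2, both are small. The next lemma shows that a large angle forces errors whenever $\tau$ is not small.

**Lemma 2.** *If $\|f\|_2>0$, then $\mathbb P_h(Y_0f<0)\ge(\tau-\cos\theta)^2/4$.*

*Proof.* By Cauchy–Schwarz,
$$0\le\|f\|_1-\mathbb E_h[Y_0f]=2\,\mathbb E_h\bigl[|f|\mathbf 1\{Y_0f<0\}\bigr]\le2\|f\|_2\,\mathbb P_h(Y_0f<0)^{1/2}.\qquad∎$$

We control $\tau$ through a fourth moment, uniformly over the weights.

**Lemma 3.** *Fix $\delta\in(0,1/2)$. Let $\pi$ be uniform on a list $h_1,\dots,h_M$ with $\sum_l\rho(h_j,h_l)^2\le4$ for every $j$. Suppose $n+1\le2M^{1/2-\delta}$ and $M$ is large enough in terms of $\delta$. With probability at least $1/2$ over the inputs, every unit weight vector $(s_0,\dots,s_n)$ satisfies*
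$$\|f\|_2^2\ge\tfrac12,\qquad|\mathbb E_h[Y_0f]|\le M^{-\delta/4},\qquad\|f\|_4^4\le1300/\delta .$$

*Proof in appendix.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\delta\in(0,1/2)$. If $N$ is large enough in terms of $\delta$ and $n+1\le N^{1/2-\delta}$, then every linear estimator has $\mathrm{err}\ge c\delta$.*

*Proof.* Draw $\lceil N\rceil$ targets independently from $\pi$. The error under $\pi$ is the expectation of the average error on this list.

Call an index $j$ light if $\sum_l\rho(h_j,h_l)^2\le4$. This sum has mean at most 2, so each index is light with probability at least $1/2$. With probability at least $1/3$, therefore, at least a quarter of the indices are light. At the cost of a factor 12, it suffices to treat the uniform prior on $M\ge N/4$ light indices.

Lemma 3 applies to this prior. Rescale the weights to unit length. On the event of the lemma, Hölder's inequality $\|f\|_2^6\le\|f\|_1^2\|f\|_4^4$ gives
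$$\tau^2\ge\frac{\|f\|_2^4}{\|f\|_4^4}\ge\frac\delta{5200}.$$
Also $\cos\theta\le\sqrt2M^{-\delta/4}\le\tau/2$ for large $M$. By Lemma 2, the conditional error is at least $\tau^2/16$. ∎

Both theorems also hold when training labels are flipped at random, since we may condition on the flips. For nearly orthogonal targets, noise gives a stronger conclusion. Error is still measured against the clean label $Y_0$.

**Theorem 3.** *Let $\pi$ be uniform on $M$ targets with pairwise $|\rho|\le1/M$. Suppose each training label is flipped independently with probability $\eta\in(0,1/2)$. Fix $\delta\in(0,1)$. If $M$ is large enough in terms of $(\delta,\eta)$ and $n+1\le M^{1-\delta}$, then every linear estimator has $\mathrm{err}\ge\eta^2\delta/6400$.*

*Proof in appendix.*

*Remark.* The exponent is optimal. For orthogonal targets, weight the $i$th observed label by $s_i=n^{-1}\sum_{h'}h'(x_0)h'(x_i)$. A variance calculation gives $\mathbb E(f-(1-2\eta)Y_0)^2\le M/n$, so the error vanishes when $n/M\to\infty$.

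## 3 Attaining the Bounds

### 3.1 The advantage over guessing

Regression suggests that the advantage should be polynomially small in $N$. In fact, the logarithmic dependence in Theorem 1 is correct.

**Proposition 1.** *For parities with uniform inputs, $d\ge4$ and $d^2\le n\le2^d$, some linear estimator has*
$$\mathrm{err}\le\frac12-\frac18\sqrt{\frac{\log n}{\log N}} .$$

*Proof.* Choose a smallest set $T\subseteq\{1,\dots,n\}$ with $\sum_{i\in T}x_i=x_0$. If there is none, or if $x_0=0$, put $f=1$. The correlation with $Y_0$ is then 0 or 1, respectively.

Otherwise let $t=|T|$ and $j=\lfloor(t-1)/2\rfloor$. Let $\omega=\sum_{i\in T}(1-Y_i)/2$, and predict $f=(-1)^j(j+\frac12-\omega)$. By minimality, the inputs indexed by $T$ are linearly independent. Hence $\omega$ is binomial, $Y_0=(-1)^\omega$, and
$$\mathbb E_h[Y_0\operatorname{sign}f]=2^{1-t}(-1)^j\sum_{i\le j}(-1)^i\binom ti=2^{1-t}\binom{t-1}j\ge\frac1{\sqrt{2t}} .$$

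Put $r=\lceil2(d+2)/\log_2n\rceil$. Then $r\le d\le\sqrt n$, so $\binom nr\ge n^{r/2}\ge4N$. Sums over distinct $r$-subsets of the sample are uniform and pairwise independent. By Chebyshev's inequality, one of them equals $x_0$ with probability at least $3/4$. Thus $1-2\,\mathrm{err}\ge3/(4\sqrt{2r})$, and the claim follows from $r\le4d/\log_2n$. ∎

The weights in this estimator depend jointly on the inputs. We do not claim that they arise from a fixed kernel.

### 3.2 The square-root threshold

The exponent in Theorem 2 is attained by ordinary kernel ridge regression. We use the approximation of parity due to Aspnes et al. (1994), in the matrix form of Alman and Williams (2017). Let $\ell=\lceil\sqrt{2d\log d}\rceil$, and let $A$ be the set of vectors in $\mathbb F_2^d$ of Hamming weight at most $\ell$. Then $|A|\le(d+1)^\ell=2^{o(d)}$.

**Lemma 4.** *For every $x\in\mathbb F_2^d$ there is $c(x)\in\mathbb R^A$ such that*
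$$\sum_{v\in A}c_v(x)\chi_w(v)=\chi_w(x)$$
*for all but a $2/d$ fraction of $w$. Moreover, $\sum_v|c_v(x)|\le\Lambda:=|A|(\ell+1)d^\ell=2^{o(d)}$.*

*Proof.* Let $t=\sum_{i:x_i=1}(1-\chi_w(e_i))/2$, so that $\chi_w(x)=(-1)^t$. By Hoeffding's inequality, $t$ is within $\ell/2$ of its mean except with probability $2/d$. Interpolate $(-1)^t$ on the at most $\ell+1$ integers of $[0,d]$ in this window.

The interpolant has degree at most $\ell$, so it is a combination of the $\chi_w(v)$ with $v\in A$. Lagrange's formula bounds it by $(\ell+1)d^\ell$ on $[0,d]$, and this also bounds each Fourier coefficient. ∎

**Proposition 2.** *For large $d$, there is an input distribution under which parities have $2^{d-1}\le N\le2^d$, and kernel ridge regression with a fixed kernel and ridge has $\mathrm{err}\le3/d$ at a sample size $n=N^{1/2+o(1)}$.*

By (2), every linear estimator has square loss at least $1-o(1)$ at this sample size.

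*Proof.* Draw the input uniformly from $A$ with probability $q=2^{-d/2}$, and uniformly from $\mathbb F_2^d$ otherwise. Distinct parities have $|\rho|\le q$, so $2^{-d}\le1/N\le2^{1-d}$. With $n=\lceil q^{-1}|A|\log(d|A|)\rceil$, the sample contains all of $A$ except with probability $1/d$.

Define features in $\mathbb R^A$ by $\phi(v)=e_v$ for $v\in A$, and $\phi(x)=\lambda c(x)$ for $x\notin A$. Ridge regression with penalty $\lambda$ has coefficients
$$\hat\beta=\Bigl(\sum_i\phi(x_i)\phi(x_i)^\top+\lambda I\Bigr)^{-1}\sum_iY_i\phi(x_i).$$
If the sample contains $A$, then $\hat\beta\to(\chi_w(v))_{v\in A}$ as $\lambda\downarrow0$. The convergence is uniform, because there are finitely many samples and targets.

For $x_0\in A$, the prediction tends to $Y_0$. For $x_0\notin A$, the prediction divided by $\lambda$ tends to $\sum_vc_v(x_0)\chi_w(v)$. Fix $\lambda$ small enough and apply Lemma 4. ∎

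### 3.3 Exactly orthogonal targets

The targets in Proposition 2 are slightly correlated. One might expect exact orthogonality to restore the regression exponent, as it does under noise. This is false.

**Proposition 3.** *For $N=4^d$, there are an input distribution and $N$ orthogonal binary targets on which a linear estimator has $\mathrm{err}=o(1)$ with $n=N^{3/4+o(1)}$ noiseless samples.*

*Proof in appendix.*

The best exponent valid for all orthogonal classes without noise therefore lies between $1/2$ and $3/4$. We do not determine it. We can show that any improvement on $1/2$ would have a strong consequence. A *rectangle* is a product of two subsets of $\mathbb F_2^d$.

**Proposition 4.** *Suppose there are $\alpha\in(1/2,1)$ and $c>0$ such that, for large $N$, every linear estimator with $n\le N^\alpha$ has error at least $c$ on every class of $N$ orthogonal targets. Then, for some $\varepsilon>0$, a union of rectangles that agrees with $\{(w,a):\chi_w(a)=-1\}$ on a $1-\varepsilon$ fraction of pairs must use $2^{\Omega(d)}$ rectangles.*

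*Proof in appendix.*

An Arthur–Merlin communication protocol is a distribution over unions of rectangles. The conclusion would thus give a linear lower bound for inner product in that model. To our knowledge, no superlogarithmic bound is known there for any explicit function (see Göös et al., 2016).

## 4 Application

We now specialize to uniform inputs on $\mathbb F_2^d$.

**Corollary 1.** *The following hold for every linear estimator, and in particular for kernel ridge regression with any kernel.*

1. *Expected error at most $1/2-\gamma$ on every parity requires $n+1\ge2^{\gamma^2d/900}$.*
2. *Expected error at most $1/2-\gamma$ on every decision tree with at most $d$ leaves, or every DNF with at most $d$ terms, requires $n+1\ge d^{\Omega(\gamma^2\log d)}$.*
3. *For fixed $k$, vanishing error on parities of $k$ variables requires $n\ge d^{k/2-o(1)}$. With any fixed positive rate of label noise, it requires $n\ge d^{k-o(1)}$.*

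*Proof.* The parities of $k$ variables are $\binom dk$ orthogonal targets. For $k=\lfloor\log_2d\rfloor$, each is a decision tree and a DNF of the stated size, and $\binom dk=d^{\Omega(\log d)}$. Parts 1 and 2 follow from Theorem 1, and part 3 from Theorems 2 and 3. ∎

Gaussian elimination learns parities from $O(d)$ samples. Stochastic gradient descent on a suitably designed network learns them in polynomial time (Abbe and Sandon, 2020). Part 1 thus separates these learners exponentially from kernel ridge regression, in classification error itself.

No bound on approximate dimension could give part 1. By Lemma 4, a fixed feature space of dimension $2^{o(d)}$ contains predictors with average error at most $2/d$. Linear estimators cannot select those predictors from $2^{o(d)}$ uniform examples.

## 5 Conclusion

Among estimators that are affine in the labels, discarding the scale of the prediction can reduce the sample size for vanishing error from $N$ to roughly $\sqrt N$, and no further. Even a fixed advantage over guessing requires a fixed power of $N$. These bounds hold for every kernel and do not need new circuit lower bounds. They leave open kernel methods trained with other losses, and the exact exponent for orthogonal targets without noise.

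## 6 Appendix

### 6.1 Two standard estimates

**Matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1). Let $X_j$ be independent positive semidefinite $M\times M$ matrices with $\|X_j\|\le L$. For every $t>0$,
$$\mathbb E\Bigl\|\sum_jX_j\Bigr\|\le\frac{e^t-1}t\Bigl\|\sum_j\mathbb EX_j\Bigr\|+\frac{L\log M}t. \tag{3}$$

**Birthday bound.** Consider $C$ collections, each containing at least $Z$ disjoint pairs of inputs. Suppose the two members of each pair have probabilities at least $p$ and $p'$, where $np,np'\le2$. A sample of size $n$ contains a complete pair from every collection, except with probability
$$C\exp(-Zn^2pp'/16)+2/n. \tag{4}$$
Indeed, in a sample of Poisson size with mean $n/2$, distinct inputs have independent counts. Each pair then appears with probability at least $(np/4)(np'/4)$. By Chebyshev's inequality, the Poisson size exceeds $n$ with probability at most $2/n$.

### 6.2 Proof of Lemma 3

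View $Y_i$ as a vector in $\{\pm1\}^M$. Put $R=\mathbb E\,Y_iY_i^\top$ and $\kappa=(n+1)/\sqrt M\le2M^{-\delta}$. Write $\circ$ for the entrywise product. The hypothesis on the row sums gives
$$\|R\|\le\|R\|_F\le2\sqrt M,\qquad\|R\circ R\|\le4 .$$

*Second moments.* Let $G$ be the Gram matrix of $1,Y_0,\dots,Y_n$ under $\mathbb E_h$. By (1), $\mathbb Eb_{\{i,j\}}^2\le4/M$ and $\mathbb Eb_{\{i\}}^2\le2/\sqrt M$. Thus
$$\mathbb E\|G-I\|_F^2\le4\kappa^2+4\kappa\le24M^{-\delta}.$$
For large $M$, it follows that $\mathbb E\|G\|\le2$, and that $\|G-I\|\le M^{-\delta/4}\le1/2$ with probability at least $3/4$. This event gives the first two conclusions.

*Fourth moments.* Define
$$Q=\frac1M\sum_{1\le i\ne j\le n}(Y_i\circ Y_j)(Y_i\circ Y_j)^\top .$$
For $g=f-s_0$ we have $g^2=\sum_{i\ge1}s_i^2+\sum_{i\ne j}s_is_jY_iY_j$. Since $\sum_{i\ne j}s_i^2s_j^2\le1$, this gives $\|g^2\|_2\le1+\|Q\|^{1/2}$. Consequently,
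$$\|f\|_4^4\le8(1+\|g\|_4^4)\le24+16\|Q\|. \tag{5}$$

For $T\subseteq\{1,\dots,n\}$, let $Q_T$ be the part of the sum with $i\in T$ and $j\notin T$. Then $Q$ is four times the average of $Q_T$ over all $T$. Fix $T$, and put $D_j=\operatorname{diag}(Y_j)$. We can write
$$Q_T=\sum_{j\notin T}D_jSD_j,\qquad S=\frac1M\sum_{i\in T}Y_iY_i^\top .$$

Condition on the inputs indexed by $T$. The summands of $Q_T$ are then independent and have norm $\|S\|$, where $\mathbb E\|S\|\le\mathbb E\|G\|\le2$. The conditional mean of $Q_T$ is $(n-|T|)\,R\circ S$, which is dominated by
$$W=\frac nM\sum_{i\in T}D_iRD_i .$$

The summands of $W$ are independent and have norm at most $2\kappa$. Also $\|\mathbb EW\|\le(n^2/M)\|R\circ R\|\le4\kappa^2$. By (3) with $t=1$, for large $M$,
$$\mathbb E\|W\|\le8\kappa^2+2\kappa\log M\le M^{-\delta/2}.$$
Now apply (3) conditionally to $Q_T$, with $t=(\delta/2)\log M\ge1$, and average:
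$$\mathbb E\|Q_T\|\le M^{\delta/2}\,\mathbb E\|W\|+\frac2\delta\,\mathbb E\|S\|\le\frac5\delta .$$

Hence $\mathbb E\|Q\|\le20/\delta$, and $\|Q\|\le80/\delta$ with probability at least $3/4$. By (5), this event gives the third conclusion. The two events hold together with probability at least $1/2$. ∎

### 6.3 Proof of Theorem 3

Here $f=s_0+\sum_is_i\xi_iY_i$, where the $\xi_i$ are independent signs, each negative with probability $\eta$. In this proof, $\mathbb E_h$ and the norms of $f$ also average over $\xi$. Lemma 2 is unaffected.

The correlation matrix $R$ of the targets has norm at most 2 and trace $M$. Put
$$\zeta^2=b_{\{0\}}^2+\sum_{i=1}^nb_{\{0,i\}}^2,\qquad\Gamma=\Bigl\|\frac1M\sum_{i=1}^nY_iY_i^\top\Bigr\|\ge1 .$$
By (1), each term of $\zeta^2$ has mean at most $2/M$, so $\mathbb E\zeta^2\le2M^{-\delta}$. By (3) with $t=\delta\log M$, we have $\mathbb E\Gamma\le2/\delta$ for large $M$. With probability at least $1/2$, therefore, $\zeta^2\le8M^{-\delta}$ and $\Gamma\le8/\delta$. Fix such inputs, and let $s'=(s_1,\dots,s_n)$.

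Let $f'$ use the same target and an independent copy $\xi'$ of the flips. Each $\xi_i-\xi_i'$ is distributed as $2\epsilon_i\beta_i$, where $\epsilon_i$ is a uniform sign and $\beta_i$ is an independent Bernoulli variable with mean $2\eta(1-\eta)\ge\eta$. Jensen's and Khintchine's inequalities give
$$\|f\|_1\ge\tfrac12\|f-f'\|_1\ge\eta\,\mathbb E\Bigl|\sum_{i=1}^ns_i\epsilon_i\Bigr|\ge\frac\eta2\|s'\| .$$

For each value of $\xi$, the root mean square of $f-s_0$ over the target is at most $\sqrt\Gamma\|s'\|$. Thus $V=|s_0|+\sqrt\Gamma\|s'\|$ bounds both $\|f\|_2$ and $\|s\|$, and
$$0<V\le\|f\|_1+2\sqrt\Gamma\|s'\|\le\frac{5\sqrt\Gamma}\eta\|f\|_1 .$$
It follows that $\tau\ge\eta/(5\sqrt\Gamma)$. Also $|\mathbb E_h[Y_0f]|\le\zeta V\le\|f\|_1/2$ for large $M$, so $\cos\theta\le\tau/2$. By Lemma 2, the conditional error is at least $\tau^2/16\ge\eta^2\delta/3200$. ∎

### 6.4 Proof of Proposition 3

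*The class.* Let $J=2^d$ and $q=1/d$, with $d$ large. Targets are indexed by $(u,w)\in\mathbb F_2^d\times\mathbb F_2^d$. There are two kinds of input.

- A *plain* input $z=(\sigma,a,b)\in\{\pm1\}\times\mathbb F_2^d\times\mathbb F_2^d$ has label $\sigma\chi_u(a)\chi_w(b)$.
- A *marked* input $(z,u_0,v)$, with $u_0\in\mathbb F_2^d$ and $v\in A$, has label $\chi_w(v)$ if $u=u_0$. Otherwise it has the label of $z$.

With probability $q$, draw a uniform marked input. Otherwise draw a plain input with independent coordinates, where $\sigma,a$ are uniform and $b$ has the law $\nu$ defined by
$$(1-q)\nu(b)+\frac q{J|A|}\mathbf 1\{b\in A\}=\frac{1-q+q/J}J. \tag{6}$$
Summing over $b$ shows that $\nu$ has total mass one. Each plain input has probability at least $(1-2q)/(2N)\ge1/(4N)$.

*Orthogonality.* Take distinct targets $(u,w)$ and $(u',w')$. If $u\ne u'$, marked inputs with $u_0\in\{u,u'\}$ contribute zero to the correlation by averaging over $\sigma$. All other inputs contribute zero by averaging over $a$.

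If $u=u'$, marked inputs with $u_0\ne u$ contribute zero by averaging over $b$. The remaining contribution is the sum of $\chi_{w+w'}(b)$ weighted by the left side of (6). These weights are constant, so the sum is zero.

*Matched pairs.* Let $m=\lceil d^2\Lambda^2\rceil=2^{o(d)}$. Partition the values of $b$ into $m$ groups of size at least $J/(2m)$. For every $u_0$, $v$ and group, we seek a pair $z,(z,u_0,v)$ in the sample whose $b$ lies in that group.

Apply (4) with $C=J|A|m$, $Z=N/m$, $p=1/(4N)$ and $p'=q/(2NJ|A|)$. All the pairs are found with probability $1-o(1)$ when
$$n=\bigl\lceil(128d^3m|A|)^{1/2}N^{3/4}\bigr\rceil=N^{3/4+o(1)} .$$

*The estimator.* For each $(u_0,v)$, average the marked label minus the plain label over its $m$ pairs. The result has the form
$$\Delta_{u_0,v}=\mathbf 1\{u=u_0\}\bigl(\chi_w(v)-e_{u_0,v}(w)\bigr).$$
Here $e_{u_0,v}$ is an average of $m$ distinct signed characters, so its mean square over $w$ is $1/m$. At a plain test input $(\sigma,a,b)$, predict
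$$f=\sum_{u_0,v}\sigma\chi_{u_0}(a)c_v(b)\Delta_{u_0,v}=\sigma\chi_u(a)\sum_vc_v(b)\bigl(\chi_w(v)-e_{u,v}(w)\bigr).$$

The first expression shows that $f$ is linear in the labels. Its sign is correct unless the identity in Lemma 4 fails or $|\sum_vc_v(b)e_{u,v}(w)|\ge1$. By Markov's inequality, these events have total probability at most $2/d+\Lambda/\sqrt m\le3/d$. If a pair is missing or the test input is marked, predict 1. This adds $o(1)$ to the error. ∎

### 6.5 Proof of Proposition 4

Choose $\varepsilon>0$ so that $(L+4)\varepsilon<c$, where $L=\lceil\log_2(1/\varepsilon)\rceil$. Suppose the rectangles $F_i\times E_i$, for $1\le i\le r$, give the stated approximation. Call $(w,a)$ *faithful* if the approximation is correct at that pair. Put $I(a)=\{i:a\in E_i\}$, $F_0=\mathbb F_2^d$ and $N=2^d$.

It suffices to derive a contradiction, for large $d$, from
$$(r+2)^L\le N^{(\alpha-1/2)/2}. \tag{7}$$

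*The class.* A *node* is a sequence $u=(i_1,\dots,i_l)\in\{0,\dots,r\}^l$ with $1\le l\le L$. There are $C\le(r+2)^L$ nodes. Put $B_u=F_{i_1}\cap\dots\cap F_{i_l}$.

Targets are indexed by $w\in\mathbb F_2^d$. With probability $1-\varepsilon$, the input is a uniform $a$, labeled $\chi_w(a)$. Otherwise it is a uniform triple $(a,u,\beta)$ with $\beta\in\{0,1\}$, labeled $\chi_w(a)(-1)^{\beta\mathbf 1\{w\in B_u\}}$. Averaging over $a$ shows that the targets are orthogonal.

*Matched pairs.* Take $n=\lfloor N^\alpha\rfloor$, and apply (4) with $Z=N$ and $p=p'=\varepsilon/(2NC)$. By (7), except with probability $\varepsilon$, every node $u$ has a pair $(a_u,u,0),(a_u,u,1)$ in the sample. Select the first pair completed for each node.

The sampling law is invariant under translating $a$ separately for each node. So, given success, the $a_u$ are independent and uniform. Half the difference of the two labels is
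$$g_u=\chi_w(a_u)\mathbf 1\{w\in B_u\}.$$

*The estimator.* For a test input $a$, form an ordered forest. Its roots are the nodes $(i)$ with $i\in I(a)$, carrying sign $-1$, followed by the node $(0)$, carrying sign $+1$. A node $u$ of length less than $L$ has children $(u,i)$ for $i\in I(a_u)$, and they inherit its sign $\sigma(u)$.

List the nodes in post-order as $u_1,u_2,\dots$, and predict
$$f=\sum_t3^{-t}\sigma(u_t)g_{u_t}.$$
This is linear in the labels, and its sign is that of its first nonzero term. The sets $B_u$ shrink down each tree. That term is therefore found by entering the first root whose set contains $w$, and moving to the first such child for as long as one exists.

*The error.* For fixed $(w,a)$, each node on this path reveals a fresh uniform $a_u$. Except with probability $(L+1)\varepsilon$, the pair $(w,a)$ and all pairs $(w,a_u)$ on the path are faithful.

In that case the root has sign $\chi_w(a)$, and the prediction is correct if the last node has $\chi_w(a_u)=1$. This can fail only if the path has length $L$ and all $L$ of these values are $-1$, which has probability at most $2^{-L}\le\varepsilon$.

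Missing pairs and test inputs that are triples add at most $2\varepsilon$. Hence $\mathrm{err}\le(L+4)\varepsilon<c$, contradicting the hypothesis. So (7) fails for all large $d$, and $r=2^{\Omega(d)}$. ∎
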